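# Listing All Conflicts of an Infeasible Network Flow Problem with Polynomial Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network flow problem with supplies and demands is infeasible exactly when some set of nodes, called a witness, holds more net supply than can leave it. Known algorithms find one minimal witness quickly. We consider the problem of listing all the *conflicts*, that is, all the minimal integer portions of the supply that cannot be shipped. For every network with integer data, we list the conflicts deterministically, each with a witness, with polynomial delay and in polynomial space. If the list may be stored, the first $k$ conflicts take expected time $O(k\,nm\log(n^2/m))$ in a network with $n$ nodes and $m$ arcs, which is one preflow push computation per conflict. It follows that the circuits and hyperplanes of a gammoid or transversal matroid, given by a graph, can be listed with polynomial delay in polynomial space. The same holds for the minimal witnesses of an uncapacitated transportation network with unit supplies. In contrast, once supplies of 2 are allowed, the minimal witnesses cannot be listed in output-polynomial time unless P = NP.

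**Keywords:** Network flows, infeasibility, enumeration, gammoids, Hall violators

## 1 Introduction

When a linear programming model turns out to be infeasible, its user needs to know why. The usual answer is a small part of the model that is already infeasible (see Greenberg [12]). One such part is seldom the end of the matter. It need not be the part that exposes the modeling error, and repairing it may leave many others in place. The user would therefore like to see the alternatives one after another, without repetition and without long waits.

We study this question for a network $G=(N,A)$ with $n$ nodes and $m$ arcs. Arc $(i,j)$ has capacity $u_{ij}$. Node $i$ has a supply if $b(i)>0$ and a demand if $b(i)<0$, and the $b(i)$ sum to zero. All data are integers, written in binary.[^1] A *witness* is a set $S\subseteq N$ with $b(S)>u(S,N-S)$. By Gale's theorem [9], the problem is infeasible if and only if it has a witness. Aggarwal, Hao and Orlin [1] showed that a smallest witness is NP-hard to find, and that an inclusion-minimal one can be found in $O(nm\log(n^2/m))$ time. Joormann, Orlin and Pfetsch [14] related witnesses to irreducible infeasible subsystems. The paper [1] closes by suggesting a system in which users explore different witnesses, and this suggestion is our starting point.

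Number the supply nodes $1,\dots,p$. A *load* is a vector $x$ of nonnegative integers indexed by these nodes. It is *routable* if some flow within the capacities ships exactly $x(i)$ units from each supply node $i$ and delivers at most $-b(j)$ units to each demand node $j$. A **conflict** is a load with $x(i)\le b(i)$ for all $i$ that is not routable, but becomes routable when any one unit is removed. A conflict tells the user which supplies compete, and in what amounts. A smaller integer supply vector is routable exactly when it dominates no conflict, so the conflicts describe the infeasibility completely.

The number of conflicts may be exponential. The *delay* of a listing algorithm is the longest time it runs without producing an output or stopping. An algorithm is *output-polynomial* if its total time is polynomial in the combined size of the input and the output.

The case of unit supplies is a familiar one. The routable loads are then the independent sets of a matroid called a *gammoid* [17], every gammoid arises in this way, and the conflicts are its circuits. For a bipartite network the matroid is transversal, and the conflicts are the minimal sets violating Hall's condition. In model-based fault diagnosis they are known as minimal structurally overdetermined sets of equations. The algorithm of Krysander, Åslund and Nyberg [16] for listing these sets is polynomial when the redundancy of the system is fixed.

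The best general guarantee that we know in the literature comes from the matroid algorithms of Seymour [22] and of Khachiyan, Boros, Elbassioni, Gurvich and Makino [15]. These combine the solutions already found, so they store the whole list and their delay grows with it. Capelli and Strozecki [7] cite this as a standard example of incremental polynomial time. Rambau's recent reverse search for circuits [20] is not output-polynomial. Polynomial delay is known for the cycles and the minimal cuts of a graph [21, 23], and for the minimal arc sets that block all perfect matchings of a bipartite graph [4]. For circuits of transversal matroids, we know of no earlier algorithm with polynomial delay, and of no output-polynomial algorithm that uses polynomial space.

We prove the following results.

1. The conflicts of any network can be listed deterministically in polynomial space, with a delay of $O(p^2)$ maximum flow computations and $O(p^2m\log n)$ further time (Theorem 2). The number of these computations does not depend on the size of the supplies or capacities.
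2. If the list may be stored, the first $k$ conflicts take expected time $O(k\,nm\log(n^2/m))$ (Theorem 3). The cost per conflict is thus the bound of [1] for a single witness.
3. The circuits, cocircuits, hyperplanes and flats of any prescribed rank of a gammoid given by a graph can be listed with polynomial delay in polynomial space (Theorem 4).
4. In an uncapacitated transportation network, the minimal witnesses themselves can be listed with polynomial delay if all supplies are 1. If $q$ supplies exceed 1, the amortized cost per witness is $2^q$ times a polynomial (Theorem 5). Even with supplies 1 and 2 only, there is no output-polynomial algorithm unless P = NP, and $2^q$ cannot be replaced by $2^{o(q)}$ under the Exponential Time Hypothesis (Theorem 1).

The framework is the reverse search of Avis and Fukuda [3], and each conflict is represented by a greedy solution in the sense of Edmonds [8] and Megiddo [18]. The new ingredient is a pivoting rule that leads from one representative to another by moving a single unit of supply. The rule depends on the network structure, and no such rule exists for general matroids.

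Section 2 proves the hardness result, which explains why we list conflicts rather than minimal witnesses in general networks. Section 3 outlines the algorithm, and Section 4 reviews reverse search. Section 5 presents the pivoting rule, and Section 6 establishes correctness and the time bounds. Section 7 gives the consequences for gammoids and minimal witnesses, and Section 8 concludes.

## 2 NP-hardness of Listing Minimal Witnesses

By a *transportation network* we mean a network in which every arc goes from a supply node to a demand node and has infinite capacity. A *group* is a set $X$ of supply nodes. It is *infeasible* if the load equal to $b$ on $X$ and to zero elsewhere is not routable. In a transportation network, let $\Gamma(X)$ be the set of neighbors of $X$, and define the *excess* of $X$ to be $\mathrm{ex}(X)=b(X\cup\Gamma(X))$.

**Lemma 1** *In a transportation network, the minimal infeasible groups are the minimal groups of positive excess. The minimal witnesses are the sets $X\cup\Gamma(X)$, where $X$ is such a group.*

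**Proof:** By the max-flow min-cut theorem, a group is infeasible exactly when one of its subsets has positive excess. A witness $S$ with supply nodes $X$ must contain $\Gamma(X)$, and then $\mathrm{ex}(X)\ge b(S)>0$. Conversely, $X\cup\Gamma(X)$ is a witness whenever $\mathrm{ex}(X)>0$. The map $X\mapsto X\cup\Gamma(X)$ preserves and reflects inclusion, so the minimal members correspond. □

The next theorem is in the spirit of the hardness results in [15] for matroids whose elements come in bundles.

**Theorem 1** *Consider transportation networks in which every demand is 1, every supply is 1 or 2, and $q$ supplies equal 2. Unless P = NP, their minimal witnesses cannot be listed in output-polynomial time. Under the Exponential Time Hypothesis, they cannot be listed in time $2^{o(q)}$ times a polynomial in the size of the input and output.*

**Proof:** Take a formula with $\nu$ variables, at most three literals per clause, at most three appearances of each variable, and no variable repeated within a clause. Satisfiability of such formulas is NP-complete. Under the Exponential Time Hypothesis it cannot be decided in time $2^{o(\nu)}$, by sparsification [13] and the usual splitting of variables.

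An *occurrence* is an appearance of a literal in a clause. Two occurrences *clash* if their literals are complementary. Create demand nodes $d_j$ for each clause $j$, $w_{\{o,o'\}}$ for each clashing pair, and $y_{o,o'}$ for each ordered clashing pair. The supply nodes are as follows.

1. A node $s$ with supply 1 is joined to every $d_j$.
2. Each occurrence $o$, in clause $j$, is a node with supply 1 joined to $d_j$ and to every $y_{o,o'}$.
3. For each ordered clashing pair, a node $v_{o,o'}$ with supply 2 is joined to $y_{o,o'}$ and $w_{\{o,o'\}}$.

Total supply exceeds total demand, and we restore the balance with isolated demand nodes. Note that $q\le4\nu$.

Let $B(o)$ consist of $o$ and all the nodes $v_{o,o'}$. Let $\mathcal L$ be the list of all pairs $\{v_{o,o'},v_{o',o}\}$ and all groups $B(o)\cup B(o')$ in which $o\ne o'$ lie in the same clause. Every member of $\mathcal L$ has excess 1, and $\mathcal L$ has polynomial size.

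Suppose that $X$ contains no member of $\mathcal L$. Then no $w$-node has two neighbors in $X$. Put $\gamma(o)=1-|B(o)-X|$ if $o\in X$, and $\gamma(o)=0$ otherwise. This is the supply of $X\cap B(o)$ minus the number of its neighbors of types $y$ and $w$. Let $\gamma_j$ be the sum of $\gamma(o)$ over clause $j$. With brackets denoting indicators,

$$\mathrm{ex}(X)=[s\in X]+\sum_j\big(\gamma_j-[d_j\in\Gamma(X)]\big).$$

We have $\gamma(o)\le1$, with equality only if $B(o)\subseteq X$, and this happens for at most one $o$ in each clause. Hence every term of the sum is at most zero. If $\mathrm{ex}(X)>0$, then $s\in X$ and every $\gamma_j$ equals 1. So $X$ contains some $B(o_j)$ for every clause $j$. No two of the $o_j$ clash, since $X$ contains no pair from $\mathcal L$. Thus the formula is satisfiable.

Conversely, given a satisfying assignment, choose a true occurrence $o_j$ in each clause. The group $\{s\}\cup\bigcup_jB(o_j)$ has excess 1 and contains no member of $\mathcal L$.

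By Lemma 1, the formula is unsatisfiable exactly when every minimal witness comes from a member of $\mathcal L$. Run the supposed listing algorithm for the time it is allowed on $|\mathcal L|$ outputs. The formula is unsatisfiable if and only if the algorithm stops in that time and reports only witnesses that come from $\mathcal L$. Both assertions follow. □

## 3 Overview of the Listing Algorithm

Add a sink $t\notin N$, and an arc $(j,t)$ of capacity $-b(j)$ for each demand node $j$. A load is routable when it can be sent to $t$. From here on we use only this description, so our results hold for any network with a designated sink.

For $S\subseteq N$, let $\kappa(S)$ be the capacity of the arcs leaving $S$, including those that enter $t$. Let $e_i$ be the load with one unit at node $i$. If an integer flow $\varphi$ routes the load $z$, its residual network is denoted by $G(\varphi)$. We say that $h$ *reaches* $f$ if $G(\varphi)$ has a directed path from $h$ to $f$. A node set is *closed* if no residual arc leaves it. We need three standard facts [2].

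**(F1)** A load $x$ is routable if and only if $x(S)\le\kappa(S)$ for all $S\subseteq N$. In particular, decreasing a routable load keeps it routable.

**(F2)** The residual capacity leaving $S\subseteq N$ is $\kappa(S)-z(S)$. Thus $S$ is closed if and only if it is *tight*, meaning that $z(S)=\kappa(S)$.

**(F3)** A load $y$ is routable if and only if $G(\varphi)$ carries a flow with net outflow $y(i)-z(i)$ at every $i\in N$. Such a flow decomposes into paths and cycles. In particular, $z+e_h$ is routable if and only if $h$ reaches $t$. If $z(f)>0$, then $z+e_h-e_f$ is routable if and only if $h$ reaches $f$.

The *root* of a conflict $x$ is the smallest index $r$ with $x(r)>0$. We list the conflicts of each root separately. Fix $r$, and set

$$c(i)=0\ \ (i<r),\qquad c(r)=b(r)-1,\qquad c(i)=b(i)\ \ (i>r).$$

A *base* is a maximal routable load $z\le c$. A supply node $i$ is *open* if $z(i)<c(i)$, and *loaded* if $z(i)>0$. It may be both. A routable $z\le c$ is a base exactly when no open node reaches $t$. By the augmenting path theorem, all bases have the same total. We denote it by $\rho(c)$; it is the value of a maximum flow from a new source with arc capacities $c$.

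Call $r$ *active* if $\rho(c+e_r)=\rho(c)$. For a base $z$, let $R(z)$ be the set of nodes that $r$ reaches, and let

$$C(z)=e_r+z|_{R(z)},$$

where $z|_S$ agrees with $z$ on $S$ and is zero elsewhere.

**Lemma 2** *If $r$ is not active, no conflict has root $r$. If $r$ is active, the following hold for every base $z$.*

*(a) $R(z)$ excludes $t$ and is the smallest tight set containing $r$. In particular, it does not depend on the flow that routes $z$.*

*(b) $C(z)$ is a conflict with root $r$, and it is the only conflict $x$ with $x\le z+e_r$.*

*(c) $R(z)$ is a witness.*

**Proof:** No open node reaches $t$. Hence $z$ fails to be maximal under the bound $c+e_r$ exactly when $r$ reaches $t$. So $r$ is active if and only if $z+e_r$ is not routable, whichever base $z$ we take. If $x$ is a conflict with root $r$, extend $x-e_r$ to a base $z$. Then $z+e_r\ge x$ is not routable, and $r$ is active.

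Now let $r$ be active, and write $R=R(z)$. Part (a) follows from (F2). The total of $C(z)$ on $R$ is $\kappa(R)+1$. So $C(z)$ is not routable, and (c) holds because $C(z)\le b$ on the supply nodes. By (F3), $z+e_r-e_i$ is routable for every $i$ in the support of $C(z)$. Hence $C(z)$ is a conflict, and every load $x\le z+e_r$ that is not routable satisfies $x\ge C(z)$. This proves (b). □

Assume from now on that $r$ is active. Many bases may give the same conflict, and we must select one of them. An *improving pair* of a base $z$ is a pair $(h,f)$ such that $h<f$, $h$ is open, $f$ is loaded, and $h$ reaches $f$. By (F3), the last condition says that $z+e_h-e_f$ is a base, so it does not depend on the flow. A residual path from $h$ to $f$ is then an *improving path*.

**Lemma 3** *Let $y\le c$ be routable. There is exactly one base $z\ge y$ that has no improving pair $(h,f)$ with $z(f)>y(f)$. It is given by*

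$$z(k)=y(k)+\rho(c^k)-\rho(c^{k-1}),$$

*where $c^k$ agrees with $c$ on $1,\dots,k$ and with $y$ elsewhere.*

**Proof:** Start with a flow for $y$. In stage $k=1,\dots,p$, augment from $k$ to $t$ as long as $k$ is open and reaches $t$. If $h$ is still open after stage $h$, the nodes it reaches form a closed set without $t$, and no later augmenting path touches this set. Consequently the load after stage $k$ is maximal under $c^k$, which gives the formula. For the same reason, an open node $h$ reaches no $f>h$ whose load was increased.

Suppose that $z$ and $z'$ both have the stated property. Let $h$ be the first index at which they differ, say with $z(h)<z'(h)$. They have the same total. So by (F3), in a residual network for $z$, node $h$ reaches some $f$ with $z(f)>z'(f)\ge y(f)$. Then $f>h$, and $(h,f)$ is an improving pair of the excluded kind. □

Taking $y=0$, we see that exactly one base $z^*$ has no improving pair at all. We call a base $z$ **reduced** if every improving pair $(h,f)$ has $f\in R(z)$. Informally, a reduced base is greedy everywhere outside its conflict.

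**Lemma 4** *The map $z\mapsto C(z)$ is a bijection from the reduced bases to the conflicts with root $r$. The reduced base of a conflict $x$ is the base given by Lemma 3 for $y=x-e_r$.*

**Proof:** By Lemma 2(b), the bases with $C(z)=x$ are exactly the bases $z\ge y$. For such a base, $z(f)>y(f)$ holds exactly when $f$ is loaded and lies outside $R(z)$. Now apply Lemma 3. □

It therefore suffices to list the reduced bases, as in Figure 1.

```
Algorithm List-Conflicts;
begin
  for r := 1 to p do
    if r is active then
    begin
      compute z*;
      for each reduced base z do report C(z) and R(z);
    end;
end;
```
*Figure 1: Outline of the listing algorithm*

## 4 The Reverse Search Method

We briefly review the method of Avis and Fukuda [3]. The objects to be listed are the vertices of a rooted tree that is never stored. Each vertex has an ordered list of at most $L$ candidates, among which are all its children. Two operations are available. One tests whether a candidate is a child. The other computes the parent of a vertex, together with the position of that vertex in the parent's list. These operations suffice for a depth-first traversal without a stack, since on returning to the parent we know where to resume.

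Our trees may be exponentially deep. We therefore use the alternating output rule of Uno [24]: a vertex at even depth is reported when it is entered, and a vertex at odd depth is reported when it is left. We include the short analysis.

**Lemma 5** *If each operation, and the reporting of a vertex, takes time at most $\tau$, the traversal reports every vertex once with delay $O((L+1)\tau)$. Apart from the workspace of the operations, it stores one vertex, one list position and one bit.*

**Proof:** The bit is the parity of the depth. Call each entry into a vertex, and each final departure from it, an event. Consecutive events are separated by $O(L+1)$ operations. Two consecutive entries occur at depths of opposite parity, and so do two consecutive departures. An entry and a departure that are consecutive, in either order, occur at the same depth. In every case one of the two events produces a report. □

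## 5 The Pivoting Rule

We shall make the reduced bases into a tree rooted at $z^*$. The parent of $z$ will be $z+e_h-e_f$ for a suitable improving pair, so that each vertex has at most $p^2$ candidate children.

The difficulty is that such a pivot can shrink the set $R(z)$. The supplies that drop out of the conflict need not be greedy, and then the new base is not reduced. Completing it greedily could change many coordinates, and the step could no longer be reversed by trying a few candidates.

The remedy is to pivot as far from the root as possible. We delete the nodes of $R(z)$ in search order for as long as some improving path survives. Figure 2 gives the rule. In its first line the flow is computed from scratch by a fixed deterministic routine, and the search scans arcs in a fixed order. The result is therefore a function of $z$ alone.

```
Procedure Pivot(z);        {z is a reduced base other than z*}
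begin
  compute a flow that routes z, and let D be its residual network;
  let v_1 = r, v_2, ..., v_k be the nodes of R(z) in the order in
      which a breadth-first search from r discovers them;
  for each i, let D_i be D with v_1, ..., v_(i-1) deleted;
  let j be the largest index such that D_j has an improving path;
  h := the smallest open node that reaches v_j in D_j;
  f := the largest loaded node that v_j reaches in D_j;
  return (h, f);
end;
```
*Figure 2: The procedure Pivot*

The procedure is well defined. Since $z\ne z^*$, the network $D_1=D$ has an improving path. Since $z$ is reduced, every improving path ends in $R(z)$, so $D_{k+1}$ has none. By the choice of $j$, every improving path in $D_j$ passes through $v_j$. It follows that $h$ and $f$ exist and that $h<f$. Thus $(h,f)$ is an improving pair with a path in $D_j$.

**Lemma 6** *Let $z\ne z^*$ be a reduced base, let $(h,f)=\mathrm{Pivot}(z)$, and let $z'=z+e_h-e_f$. Then $z'$ is a reduced base, and $h\in R(z')$.*

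**Proof:** Let $P$ be a simple path from $h$ to $f$ in $D_j$. Sending one unit along $P$ gives a flow for the base $z'$. Let $D'$ be its residual network. An arc with an end outside $P$ has the same residual capacity in $D$ and $D'$.

Put $X=R(z')$. This set contains $r$ and is tight for $z'$. By (F2), the residual capacity leaving $X$ in $D$ is

$$\kappa(X)-z(X)=z'(X)-z(X)=[h\in X]-[f\in X]. \tag{1}$$

This number is 0 or 1. If it is 1, then $h\in X$. If it is 0, then $X$ is closed in $D$, so $X\supseteq R(z)\ni f$, and again $h\in X$. This proves the second assertion.

Suppose that $z'$ is not reduced. Then $D'$ has a simple improving path $Q$, for $z'$, from some $h'$ to some $f'\notin X$. Since $X$ is closed in $D'$, the path $Q$ avoids $X$ altogether. In particular, neither $h'$ nor $f'$ equals $h$.

*Case 1: the value of (1) is 0.* The set $X$ is closed in $D$ and contains $h$, so it contains $P$. Hence $Q$ is a path in $D$, and $z$ agrees with $z'$ at its ends. So $Q$ is an improving path for $z$ that ends outside $R(z)$. This is impossible, since $z$ is reduced.

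*Case 2: the value of (1) is 1.* Then $f\notin X$, and exactly one arc $(\alpha,\beta)$ of $D$ leaves $X$. The path $P$ consists of a part inside $X$, then this arc, and then a part $P_2$ from $\beta$ to $f$ that lies outside $X$.

We claim that
$$v_1,\dots,v_j\in X. \tag{2}$$
Every path in $D$ from $r$ to a node of $R(z)-X$ passes through $\alpha$, and $f$ is such a node. So the search discovers $\alpha$, and it does so before it discovers any node of $R(z)-X$. Since $\alpha$ lies on $P$, it belongs to $D_j$, and so $\alpha=v_i$ for some $i\ge j$. This proves (2).

We draw two conclusions from (2).

(i) The network $D-X$ is contained in $D_{j+1}$. Hence it has no improving path for $z$.

(ii) The node $v_j$ lies on the part of $P$ inside $X$, so it reaches $\beta$ in $D_j$. By the choice of $f$, every node that is loaded in $z$ and is reachable from $\beta$ in $D-X$ has index at most $f$.

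If $Q$ does not meet $P_2$, then it is a path in $D-X$, and $z$ agrees with $z'$ at its ends. This contradicts (i).

So $Q$ meets $P_2$. The portion of $Q$ up to its first node on $P_2$ is a path in $D-X$, and so is the portion from its last node on $P_2$ onward. Follow $P_2$ from $\beta$ to that last node, and then follow $Q$. This shows that $\beta$ reaches $f'$ in $D-X$. Also $z(f')\ge z'(f')>0$, because $f'\ne h$. By (ii), $f'\le f$. Therefore
$$h'<f'\le f.$$
Thus $h'$ is neither $h$ nor $f$, and it is open in $z$. Now follow $Q$ from $h'$ to its first node on $P_2$, and then follow $P_2$ to $f$. This gives an improving path for $z$ in $D-X$, again contradicting (i). □

The lemma is a property of networks and not of matroids. Our definitions make sense in any matroid, with the fundamental circuit of $r$ in place of $R(z)$. Take the cycle matroid of the complete graph on $a,b,c,d$, with root $ad$, and let $ac$ and $bd$ precede $ab$, $bc$ and $cd$. The base $\{ab,bc,cd\}$ is reduced. Each of its four improving exchanges leaves outside the new circuit an edge that the unused diagonal can improve. So none of them gives a reduced base.

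Figure 3 shows the traversal that results from our rule.

```
Function Is-Child(z, h, f);
begin
  y := z + e_f - e_h;
  return true if 0 <= y <= c, y is routable, y is reduced,
      and Pivot(y) = (h, f);
end;

Procedure Traverse;
begin
  z := z*; even := true; cursor := start; report z;
  repeat
    find the first pair (h, f) after cursor, with h < f,
        for which Is-Child(z, h, f) holds;
    if there is such a pair then
    begin
      z := z + e_f - e_h; even := not even; cursor := start;
      if even then report z;
    end
    else
    begin
      if not even then report z;
      if z = z* then return;
      (h, f) := Pivot(z);
      z := z + e_h - e_f; even := not even; cursor := (h, f);
    end;
end;
```
*Figure 3: Listing the reduced bases. Pairs are ordered lexicographically.*

## 6 Correctness, Time Bounds and Implementation

Let $T$ be the running time of a deterministic maximum flow routine on networks with $O(n)$ nodes and $O(m)$ arcs. We shall establish three intermediate results.

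(1) The pivoting rule defines a tree on the reduced bases, and *Is-Child* recognizes its edges.

(2) Each call to *Pivot* or *Is-Child* takes time $O(T+m\log n)$.

(3) The conflicts obtained from a base by adding a unit at one given node can be described together in linear time.

The first two give the polynomial space algorithm. The third gives the faster algorithm that stores its list.

**Lemma 7** *Let the parent of a reduced base $z\ne z^*$ be $z+e_h-e_f$, where $(h,f)=\mathrm{Pivot}(z)$. This defines a tree on the reduced bases, rooted at $z^*$. The children of $z$ are the loads $z+e_f-e_h$ for which Is-Child$(z,h,f)$ holds.*

**Proof:** The parent is reduced by Lemma 6. Passing to the parent decreases $\sum_i i\,z(i)$, so every chain of parents ends at $z^*$.

If the load $y$ in *Is-Child* is routable and within its bounds, then it is a base, since it has the same total as $z$. It has the improving pair $(h,f)$, so it is not $z^*$. The remaining tests say precisely that $y$ is reduced and has parent $z$. □

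**Lemma 8** *Pivot and Is-Child run in time $O(T+m\log n)$.*

**Proof:** One maximum flow computation decides whether a load is routable and supplies a flow for it. In any subnetwork of $D$, we can label each node with the smallest open node that reaches it in $O(m)$ time. To do so, search from the open nodes in increasing order, never revisiting a labeled node. An improving path ends at a loaded node $f$ exactly when the label of $f$ is less than $f$.

One such pass tests whether a base is reduced. Binary search with $O(\log n)$ passes finds the index $j$. Two more searches find $h$ and $f$. □

**Theorem 2** *The algorithm List-Conflicts reports every conflict exactly once, together with a witness. It is deterministic and has delay $O(p^2(T+m\log n))$. It stores $O(m)$ numbers in addition to the workspace of the maximum flow routine.*

**Proof:** Correctness follows from Lemmas 2, 4 and 7. Testing whether a root is active and computing $z^*$ take $O(p)$ maximum flows by Lemma 3. Hence all such work between two reports takes $O(p^2)$ maximum flows. For the traversal, apply Lemma 5 with $L=p^2$, using Lemma 8. □

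With $T=O(nm)$ [19], the delay is $O(p^2nm)$ arithmetic operations, whatever the size of the data. For polynomially bounded data, the deterministic algorithm of [5] gives delay $p^2m^{1+o(1)}$.

We now turn to the version that stores its list. It needs no parent tests, because it can simply discard the conflicts it has already seen. We use two known results.

- Gallo, Grigoriadis and Tarjan [10] extend the preflow push algorithm [11] to a sequence of $O(n)$ networks that differ only in having nondecreasing capacities on the source arcs. They find all the maximum flow values in $O(nm\log(n^2/m))$ total time.
- In a directed graph with a source, a node *dominates* $w$ if every path from the source to $w$ contains it. The sets dominated by the various nodes are the subtrees of a tree, which can be computed in linear time [6].

**Lemma 9** *Let $z$ be a base, given with a flow, and let $f$ be open. Consider the conflicts $C(z+e_f-e_h)$, where $h\ne f$ ranges over the loaded nodes of $R(z)$ that $f$ reaches. In $O(m)$ time we can compute one load, and describe each of these conflicts by changes to its coordinates, using $O(p)$ changes in total.*

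**Proof:** Add to the residual network a source $\sigma$, with arcs of capacity 2 to $r$ and $f$. Let $W$ be the set of original nodes reachable from $\sigma$. It is closed and excludes $t$. For an arc $a$ of residual capacity 1, let $K_a$ be the set of nodes of $W$ that cannot be reached from $\sigma$ without using $a$.

Let $y=z+e_f-e_h$. A set $S\subseteq N$ containing $r$ is tight for $y$ exactly when the residual capacity leaving it, for $z$, equals $[f\in S]-[h\in S]$. There are two possibilities.

If this capacity is 0, then $S\supseteq R(z)\ni h$. So $f\in S$, and hence $S\supseteq W$. The set $W$ itself is tight for $y$.

If this capacity is 1, then $f\in S$, $h\notin S$, and a single arc $a$ leaves $S$. So $h\in K_a$ and $S\supseteq W-K_a$. Conversely, $W-K_a$ is tight for $y$ whenever $h\in K_a$.

Subdivide the arcs of residual capacity 1. The sets $K_a$ then correspond to subtrees of the dominator tree. Thus the maximal ones are disjoint and can be found in $O(m)$ time. By Lemma 2(a), $R(y)=W-K$ if $h$ lies in a maximal set $K$, and $R(y)=W$ if it lies in none.

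Take the load $e_r+(z+e_f)|_W$. In the first case, $C(y)$ is obtained by setting its coordinates in $K$ to zero, and we need to do this only once for each $K$. In the second case, $C(y)$ is obtained by subtracting $e_h$. □

**Theorem 3** *There is an algorithm that reports every conflict exactly once, together with a witness, with the following guarantee. For every $k\ge1$, it reports $k$ conflicts or finishes within expected time $O(k\,nm\log(n^2/m))$. Randomness is used only for hashing, and the output is always correct.*[^2]

**Proof:** The bounds $c$ and $c+e_r$, taken for $r=p,p-1,\dots,1$, form a nondecreasing sequence. So one parametric computation [10] finds all the active roots. For each active root, we keep a queue that initially holds $C(z^*)$.

When a conflict $x$ leaves the queue, we compute its reduced base $z$ and a flow for $z$, and we report $x$ and $R(z)$. For every open $f$, we then generate the conflicts of Lemma 9 and enqueue those not seen before.

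By Lemma 2, everything generated is a conflict with root $r$. By Lemma 6, each child of $z$ has the form $z+e_f-e_h$ with $h\in R(z)$, so its conflict is generated. By Lemmas 4 and 7, all conflicts with root $r$ are reached.

The time per conflict is made up as follows.

(1) **Finding the reduced base.** The bounds $c^0,\dots,c^p$ of Lemma 3 are nondecreasing. One parametric computation and one maximum flow therefore suffice, for a time of $O(nm\log(n^2/m))$. The same bound covers the computation of $z^*$.

(2) **Generating the neighbors.** Lemma 9 is applied at most $p$ times, for a time of $O(pm)$.

(3) **Recognizing old conflicts.** Represent each load by a balanced binary tree of fixed shape over its $p$ coordinates. Use a hash table to give identical subtrees the same address, so that equal loads have equal addresses. Building a load takes $O(p)$ table operations. Changing one coordinate, while keeping the old version, takes $O(\log p)$. By Lemma 9, the expected amortized time is $O(p^2\log p)$.

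Since $m\ge n\ge p$, the first term dominates. □

## 7 Gammoids and Minimal Witnesses

A gammoid is given by a directed graph, a set $E$ of its vertices, and a set of targets. A subset of $E$ is independent if it can be linked to the targets by vertex-disjoint paths. A transversal matroid is the case of a bipartite graph.

**Theorem 4** *The circuits, the cocircuits, the hyperplanes, and the flats of any prescribed rank of a gammoid given by a directed graph can each be listed deterministically, with polynomial delay and in polynomial space.*

**Proof:** Split each vertex into two nodes joined by a unit arc, join the targets to $t$, and put a unit supply at the entry node of each element of $E$. The circuits are then the conflicts, and Theorem 2 applies.

Gammoids are closed under duality [17]. We recall a construction that works for any network with unit supplies. Let $B$ be a basis, routed by $\varphi$. A set $X$ is independent in the dual if some basis avoids it. By (F3), this holds exactly when $G(\varphi)$ can send one unit to each node of $X\cap B$ from distinct nodes of $E-(B\cup X)$.

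Reverse all arcs of $G(\varphi)$ and add a new sink $t^*$. For each $i\in E-B$, add a node $i^*$ and unit arcs $(i,i^*)$ and $(i^*,t^*)$. Place the unit supply of element $i$ at $i$ if $i\in B$, and at $i^*$ otherwise. The routable sets are now the independent sets of the dual. Theorem 2 therefore lists the cocircuits, and their complements are the hyperplanes.

Finally, let $k$ be less than the rank. The flats of rank $k$ are the hyperplanes of the truncation to rank $k+1$. This truncation is obtained by joining $t$ to a new sink with an arc of capacity $k+1$. □

We next return to the minimal infeasible groups of Section 2, in which each supply is taken whole or not at all.

**Theorem 5** *Suppose that $q$ nodes of a network have supply greater than 1. Its minimal infeasible groups can be listed deterministically in polynomial space, so that for every $k\ge1$ the algorithm reports $k$ groups or finishes within time*

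$$O\big(2^q\,k\,p^2(T+m\log n)\big).$$

*If $q=0$, the delay is polynomial. For transportation networks, the same bounds hold for the minimal witnesses.*

**Proof:** If $q=0$, the minimal infeasible groups are the conflicts, and Theorem 2 applies. In general, run through the subsets $J$ of the $q$ large supply nodes in binary counting order, so that each set comes after its proper subsets.

If $J$ is infeasible, report it if it is minimal, and go on to the next set. Otherwise route the supplies of $J$, and apply Theorem 2 to the unit supply nodes in the residual network. By (F3), this lists the sets $X$ of unit supply nodes such that $X\cup J$ is infeasible and $(X-i)\cup J$ is feasible for every $i\in X$. Report $X\cup J$ if $X\cup(J-j)$ is feasible for every $j\in J$. Every minimal infeasible group is reported exactly once.

If $X\cup J$ is not reported, choose a minimal $J'\subsetneq J$ for which $X\cup J'$ is infeasible. Then $X\cup J'$ is a minimal infeasible group, and it has been reported earlier. For a fixed $J$, different sets $X$ therefore correspond to different reported groups. Up to the $k$th report, each $J$ thus produces at most $k$ sets $X$, and the time bound follows. The last assertion follows from Lemma 1. □

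The algorithms also support some of the user control envisaged in [1]. To exclude any set of supply nodes from the conflicts, set their bounds to zero. To require one given supply node, number it first and use only the root $r=1$. To treat a routable part of the supply as beyond question, route it and work in the residual network.

## 8 Conclusion

We have shown that all conflicts of a network flow problem with integer data can be listed with polynomial delay in polynomial space. When the list is stored, each conflict costs one preflow push computation in expected amortized time. With unit supplies, this gives polynomial delay for the circuits of gammoids and transversal matroids. For the minimal witnesses of transportation networks, the boundary lies between supplies of 1 and supplies of 2.

Our bounds are worst-case bounds, and we have not tested the algorithms on real models. The results do not extend to all matroids by this method, as the example in Section 5 shows. Two questions about networks remain. The first is whether the delay in polynomial space can be reduced from $O(p^2)$ maximum flows to a constant number. The second is whether polynomial delay is possible when the user requires two given supply nodes to appear in every conflict.

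[^1]: Infinite capacities may be replaced by the total supply. We assume that $m\ge n$, and we take every logarithm to be at least 1.

[^2]: Here we make the usual assumption that a machine word holds a number from the data or a memory address, so that a hash table operation takes constant expected amortized time.
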